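\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbb{E}_\tau}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{The influence of one ball in an unbalanced allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place balls into $n$ initially empty bins, giving each ball to the fullest of $d$ random options, where $d\ge2$ is fixed and $n$ is large. We then move the first ball to another bin and replay the allocation with the same options and tie-breaks. We show that after any number $m\ge n$ of steps, the $\ell^1$ distance between the two load vectors is, in probability, of order $\min\{(m/n)^2,\,m/\sqrt n\}$. For $n\ll m\ll n^{3/2}$, the sizes of the nonzero differences in load follow the degree distribution of a preferential attachment tree. In the long run, a positive fraction of the bins change rank by order $\sqrt n$. With high probability, the bin that receives the moved ball is better off for it at every later step.
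\end{abstract}

\section{Introduction}

Suppose that each visitor to a town hears about a few restaurants, and eats at the one that has had the most customers. Some restaurants become famous and others stay quiet, although they all started alike. Now suppose that the very first visitor had eaten elsewhere, and that everybody else had heard about the same restaurants as before. How different would the town be?

This is a question about Redlich's unbalanced allocation algorithm GREEDY \cite{R}, with visitors as balls and restaurants as bins. For the usual balanced allocation the answer is simple, since the two histories never differ by more than the position of one ball. Under GREEDY, one changed decision can cause others.

We answer the question for $n$ initially empty bins and a fixed number $d\ge2$ of options, as $n\to\infty$. The difference between the histories grows quadratically until about $n^{3/2}$ balls have been placed. By then it has reached a positive fraction of the bins, and afterwards it grows linearly (Theorem~\ref{total}). Table~\ref{tab} gives the orders of magnitude, which hold in probability. None of the exponents depends on $d$.

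\begin{table}[ht]\footnotesize
\caption{The effect of moving the first ball, $m$ steps later}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&UNIFORM, FAIR&GREEDY, $n\le m\le n^{3/2}$&GREEDY, $m\ge n^{3/2}$\\
\hline
Bins whose load changes&$\le2$&$(m/n)^2$&$n$\\
\hline
Total change in load&$\le2$&$(m/n)^2$&$m/\sqrt n$\\
\hline
\end{tabular}
\end{center}
\end{table}

For $n\ll m\ll n^{3/2}$, the proportion of the affected bins whose load changes by exactly $k$ tends to $4/(k(k+1)(k+2))$ (Theorem~\ref{degree}). In the final ranking, a positive fraction of the bins move by order $\sqrt n$ places (Corollary~\ref{ranks}). Despite all this, the probability that the extra ball ever fails to help its own bin tends to zero (Theorem~\ref{favored}).

Section 2 sets up the two histories and describes earlier work. Section 3 contains the estimates we need for a single history. In Section 4 we follow the difference between the histories one load level at a time. We apply this to the bin with the extra ball in Section 5, and to the whole allocation in Section 6. We end with some open questions.

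\section{Definitions and background}

Throughout, $d\ge2$ is fixed and $n$ is large. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ and on any subscripts they carry.

\begin{definition}
At each step of GREEDY, an \emph{option list} is drawn uniformly from $[n]^d$. The \emph{winner} is the first bin on the list among those of largest load, and it receives a ball.
\end{definition}

The list is in random order, so this breaks ties uniformly, as in \cite{R}. Using the smallest load gives the balanced algorithm FAIR of Azar, Broder, Karlin and Upfal \cite{ABKU}, and using the first bin on the list gives UNIFORM.

\begin{definition}
Let $X$ and $Y$ be the load vectors of two runs of GREEDY that use the same option lists. The run $X$ starts with a single ball in bin 2, and $Y$ starts with a single ball in bin 1. Put $\delta=Y-X$. Bin $i$ is \emph{damaged} if $\delta_i\ne0$. Let
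\[
D=\sum_i|\delta_i|,\qquad N=\#\{i:\delta_i\ne0\},\qquad N_k=\#\{i:|\delta_i|=k\}.
\]
Square brackets, as in $D[m]$, denote values after $m$ steps.
\end{definition}

Comparing two runs with the same randomness is known in physics as damage spreading (see e.g.\ \cite{DW}). For FAIR, Luczak and McDiarmid \cite[Lemma 3.1]{LM} showed that $D$ never increases under this coupling, and used this to prove mixing and concentration results.

The closest earlier work is in Section 5 of \cite{R}. Redlich observed the paradox that an extra ball can hurt its bin. In our notation, her example uses the lists $(3,2),(3,2),(1,3),(1,3)$, which lead to $X=(2,3,0)$ and $Y=(1,0,4)$. By counting chains of intersecting option lists, she bounded the probability of a paradox within $cn\log n$ steps by $O(n^{cd^2-1})$. Her bound allows any starting configuration, whereas we treat the empty one. However, her method cannot go beyond $O(n\log n)$ steps, when such chains reach every bin. We will see that the damage itself spreads much more slowly than the chains do.

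For a single run, \cite{R} approximates the load distribution by differential equations. Ben-Naim, Kahng and Kim \cite{BKK} had studied the same equations as a model of competition, and found their long-time profile by a scaling analysis. Convergence of the ranking, for a fixed number of competitors in a general class of processes, is proved in \cite{AGS}. We know of no earlier result on the order of $D$ beyond the range of Redlich's argument.

A step is \emph{split} if its winners in the two runs differ. We always call the $X$-winner $a$ and the $Y$-winner $b$. Our first lemma shows that the total damage never heals.

\begin{lemma}\label{convex}
Just before a split step, $\delta_a<\delta_b$. Hence $\sum_if(\delta_i)$ is nondecreasing in time for every convex function $f$.
\end{lemma}
\begin{proof}
We have $X_a\ge X_b$ and $Y_b\ge Y_a$. These are not both equalities, because the runs break ties in the same way. So $\delta_a<\delta_b$. The step lowers $\delta_a$ by one and raises $\delta_b$ by one.
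\end{proof}

In the proofs, option lists arrive as a Poisson process of rate $n$, so that time $t$ corresponds to about $nt$ balls. It is convenient to start the clock at $t_0=1/(d-1)$. The \emph{drift} of a process is its conditional expected rate of change. Its \emph{variance rate} is the sum of the squares of its possible jumps, weighted by their rates. We write $\ell=\log(3+t)$.

\section{Loads in a single run}

To follow the damage until it reaches most bins, we need the load distribution to an accuracy better than $n^{-1/2}$. This section provides it. We state the results for $X$, and they hold equally for $Y$. Superscripts will distinguish the runs when necessary.

Let $F(u)=u^d$. Let $H_x$ be the fraction of bins with load at most $x$, with $H_{-1}=0$, and put
\[
G_x=F'(H_x),\qquad \Lambda_x=\sum_{k=1}^dH_{x-1}^{k-1}H_x^{d-k}.
\]
The $k$th summand is the probability that an option of load $x$ in position $k$ beats the other options. So a bin of load $x$ gains balls at rate $\Lambda_x$. This is the average of $F'$ over $[H_{x-1},H_x]$, and therefore $G_{x-1}\le\Lambda_x\le G_x\le d$.

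The deterministic counterpart of $H$ is the solution of
\[
h_x'=-\rho_x,\qquad \rho_x=F(h_x)-F(h_{x-1}),\qquad h_{-1}=0,\qquad h_x(t_0)=1\quad(x\ge0).
\]
Define $g_x$ and $\lambda_x$ from $h$ as $G_x$ and $\Lambda_x$ were defined from $H$. Since $F'$ is convex,
\begin{equation}\label{trap}
2\lambda_x\le g_{x-1}+g_x.
\end{equation}
The next lemma says that, away from the extreme loads, one more ball raises a bin's rate by almost exactly $1/t$. Part (a) is an estimate of B\'enilan--Crandall type \cite{BC}.

\begin{lemma}\label{profile}
For $x\ge0$ and $t\ge t_0$ the following hold.
\begin{enumerate}
\item[(a)] $\rho_x\le h_x/((d-1)t)$. Hence $tg_x$ and $th_x$ are nondecreasing in $t$.
\item[(b)] $g_x-g_{x-1}\le2/t$, \ $g_x-\lambda_x\le1/t$, and
$0\le\lambda_{x+1}-\lambda_x\le\frac1t\big(1+\frac C{x+1}+\frac Ct\big)$.
\item[(c)] $g_x\ge c\min\{1,(x+1)/t\}$ and $|g_x-\min\{x/t,d\}|\le C\ell\sqrt{1+\min\{x,t\}}/t$.
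\item[(d)] If $\beta<d$ and $x\le\beta t$, then $\lambda_{x+1}-\lambda_x\ge1/t-C_\beta t^{-4/3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity we may take $t>t_0$. The differences $h_x-h_{x-1}$ are the law of a birth chain started at 0 with rates $\lambda_x\le d$. So they are positive, and $1-h_x\le\Pr(\mathrm{Poisson}(dt)>x)$.

The main point is that $\sigma_x=\rho_x/h_x$ is nonincreasing in $x$. Differentiating gives
\[
\sigma_x'=-(d-1)\sigma_x^2+b_x(\sigma_{x-1}-\sigma_x),\qquad b_x=dh_{x-1}^d/h_x,
\]
where the last term is absent for $x=0$. Thus $\Delta_x=\sigma_{x-1}-\sigma_x$ satisfies
\[
\Delta_x'=-\big((d-1)(\sigma_{x-1}+\sigma_x)+b_x\big)\Delta_x+b_{x-1}\Delta_{x-1}\qquad(x\ge1).
\]
Since $b_0=0$ and $\Delta_x(t_0)\ge0$, induction gives $\Delta_x\ge0$. Also $\sigma_0=h_0^{d-1}=1/((d-1)t)$, which proves (a).

Let $r_x=h_{x-1}/h_x$. Then $1-r_x^d=d\sigma_x/g_x$, so $r_x$ is nondecreasing in $x$. For $1\le k<d$, the function $A_k(r)=(1-r^k)/(1-r^d)$ is Lipschitz on $[0,1]$ and decreases from 1 to $k/d$. We have
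\[
g_x-g_{x-1}=d\sigma_xA_{d-1}(r_x),\qquad g_x-\lambda_x=\sigma_x\sum_{k=1}^{d-1}A_k(r_x).
\]
This gives the first two bounds in (b). It also shows that both quantities are nonincreasing in $x$. So $g$ is concave, and $\lambda_{x+1}-\lambda_x\ge g_{x+1}-g_x$. By \eqref{trap}, $\lambda_{x+1}-g_x\le g_{x+1}-\lambda_{x+1}\le g_x-\lambda_x$. Therefore
\begin{equation}\label{slope}
g_{x+1}-g_x\le\lambda_{x+1}-\lambda_x\le2(g_x-\lambda_x)\le\frac{1+C(1-r_x)}t\le\frac1t\Big(1+\frac C{tg_x}\Big).
\end{equation}

By the Poisson bound, some $x_*=\lceil dt+C\ell\sqrt t\,\rceil$ has $g_{x_*}\ge\max\{1,d-C/t\}$. Concavity gives $g_x\ge(x+1)g_{x_*}/(x_*+1)$ for $x\le x_*$. With monotonicity, this proves both lower bounds on $g_x$ in (c), and then \eqref{slope} completes (b). Summing \eqref{slope} gives $g_x\le(x+C\ell)/t$ for $x\le x_*$, which together with $g_x\le d$ completes (c). Finally, for $x\le\beta t$, concavity and (c) give
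\[
g_{x+1}-g_x\ge\frac{g_{x_*}-g_x}{x_*-x}\ge\frac{1-C_\beta\ell/\sqrt t}t,
\]
and (d) follows.
\end{proof}

Errors in $H$ are carried along by a birth chain, and we need that chain to spread out. We use Erd\H os's antichain argument \cite{E}, which \cite{R} applies to ties between bins. Put
\[
\kappa_y(s,t)=\big(1+g_y(s)\min\{s,t-s\}\big)^{-1/2}.
\]

\begin{lemma}\label{sperner}
Consider a chain that jumps from $x$ to $x+1$ at a bounded rate $\gamma_x(t)\ge g_x(t)$, nondecreasing in $x$. Let $p(y,s;x,t)$ be the probability of moving from $y$ at time $s$ to $x$ at time $t$. Then $\sum_yp(y,s;x,t)\le1$ and $p(y,s;x,t)\le C\kappa_y(s,t)$.
\end{lemma}
\begin{proof}
Take a unit Poisson process of points $(r,v)$ with $v\ge0$, and let a chain at $z$ jump at time $r$ if $v\le\gamma_z(r)$. The gap between two such chains never shrinks. So at most one starting point leads to $x$, which proves the first claim.

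By Lemma~\ref{profile}(a), each point in $[s,\min\{t,2s\}]\times[0,g_y(s)/2]$ makes the chain from $y$ jump. Adding such a point therefore strictly increases its final position. Generate these points by taking a Poisson process of intensity two in the rectangle, with $Q$ points, and keeping a uniformly random subset. Given everything except the subset, the subsets leading to $x$ form an antichain. By Sperner's theorem they have probability at most $\binom Q{\lfloor Q/2\rfloor}2^{-Q}\le C(1+Q)^{-1/2}$. Now average over $Q$.
\end{proof}

We also need rough bounds that hold at all times. Let $X_{(1)}\le\dots\le X_{(n)}$ be the sorted loads, and let $\nu_j=n\big(F(j/n)-F((j-1)/n)\big)$. The sorted loads evolve by adding a ball in position $j$ at rate $\nu_j$ and sorting again. Note that $0<\nu_{j+1}-\nu_j\le C/n$, and that $\Lambda_x$ is the average of $\nu_j$ over the positions with load $x$.

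\begin{lemma}\label{sorted}
For all $t\ge t_0$ and all $j$,
\[
\E\sum_i(X_{(i)}-\nu_it)^2\le Cnt,\qquad
\E\exp\frac{|X_{(j)}-\nu_jt|}{\sqrt{1+\nu_jt}}\le Cn,\qquad
\E H_{\lfloor\sqrt t\rfloor}\le Ct^{-c}.
\]
\end{lemma}
\begin{proof}
Without the sorting step, the first sum would have drift $\sum_i\nu_i=n$. Sorting can only decrease it, by the rearrangement inequality.

For $0<\theta\le1$ consider $\sum_{i\le j}e^{\theta X_{(i)}}$, and for $-1\le\theta<0$ consider $\sum_{i\ge j}e^{\theta X_{(i)}}$. Sorting can only decrease either sum, so each has drift at most $\nu_j(e^\theta-1)$ times itself. Hence $\E e^{\theta X_{(j)}}\le Cn\exp(\nu_jt(e^\theta-1))$. Taking $\theta=\pm(1+\nu_jt)^{-1/2}$ gives the second bound.

For the third we may assume that $t$ is large. Since $\nu_i\ge(i/n)^{d-1}$, at most $nt^{-c}$ positions have $\nu_i<t^{-1/4}$. Any other position with load at most $\sqrt t$ contributes at least $ct^{3/2}$ to the first sum.
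\end{proof}

By the Borel--Cantelli lemma, $X_{(j)}/t\to\nu_j$ almost surely for fixed $n$. So ties eventually stop. Each bin $i$ has a \emph{final rank} $\pi_i^X$, counted from the emptiest bin, and $X_i/t\to\nu_{\pi_i^X}$.

We now compare $H$ with $h$. Put
\[
\xi=H-h,\qquad \alpha=\frac1{4d},\qquad \eps(t)=n^{-1/2}t^{-\alpha}\log n,\qquad T_*=n^{1/2+\alpha/4}.
\]
Then $t\eps(t)=o(1)$ uniformly for $t\le T_*$, and $\int_{t_0}^{T_*}\eps=o(1)$. Let $\tau$ be the first time $t\le T_*$ at which $\|\xi\|_\infty>\eps(t)$ in either run, with $\tau=\infty$ if there is none. For a quantity $Z$ observed at time $t$, write $\Et Z=\E[Z\mathbf 1_{\{t<\tau\}}]$.

\begin{lemma}\label{sup}
$\Pr(\tau<\infty)=o(1)$.
\end{lemma}
\begin{proof}
Let $M_y$ be the martingale part of $H_y$. It has jumps of size $1/n$ and variance rate $(F(H_y)-F(H_{y-1}))/n$, and different $M_y$ never jump together. Let $p$ be the kernel of Lemma~\ref{sperner} with $\gamma=g$, and put
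\begin{equation}\label{V}
V_x(t)=\int_{t_0}^t\sum_yp(y,s;x,t)\,dM_y(s).
\end{equation}
Since $F(H_y)-F(h_y)=g_y\xi_y+O(\xi_y^2)$ and $\sum_yp\le1$, variation of constants gives, for $t<\tau$ and $t\le T_*$,
\begin{equation}\label{duhamel}
|\xi_x(t)-V_x(t)|\le\frac1n+C\int_{t_0}^t\eps^2=o(\eps(t)).
\end{equation}

Stop the integral \eqref{V} at $\tau$. Its predictable variation is
\[
\frac1n\int_{t_0}^{t\wedge\tau}\sum_yp(y,s;x,t)^2\big(F(H_y)-F(H_{y-1})\big)\,ds.
\]
The vector $\rho$ solves the forward equations for $p$, so $\sum_y\rho_y(s)p(y,s;x,t)=\rho_x(t)\le C/t$. The integrand is therefore at most $C/t+C\eps(s)$. As $t\le T_*$, the times $s\le\sqrt t$ contribute at most $Ct^{-1/4}$ to the integral.

For the other times, note that $\eps(s)\le1/s\le Ch_y(s)$. So $F(H_y)-F(H_{y-1})\le\rho_y+C(h_y+\eps)\eps\le Ch_y/s$. Also $\kappa_y\le(g_y\min\{s,t-s\})^{-1/d}$ and $h_y\le g_y^{1/d}$. By Lemma~\ref{sperner}, the integrand is at most $Cs^{-1}\min\{s,t-s\}^{-1/d}$, and these times contribute at most $Ct^{-1/(2d)}$. The variation is thus at most $Ct^{-2\alpha}/n$.

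A martingale started at 0, with jumps at most $J$ and predictable variation at most $v$, reaches $z>0$ with probability at most $\exp(-z^2/(2v+2zJ))$ \cite[Lemma 2.1]{vdG}. So the stopped integral exceeds $\eps(t)/2$ in absolute value with probability at most $2\exp(-c\log^2n)$.

Take a union bound over $x\le n^2$ and over a grid of times with spacing $n^{-3}$. With high probability fewer than $n^2$ balls arrive by time $T_*$, so that $|\xi_x|\le1/n$ for $x>n^2$. Also with high probability no grid interval contains two arrivals, so that $\xi$ changes by at most $2/n$ within each. If $\tau$ were finite, \eqref{duhamel} at the last grid point before $\tau$ would give $\|\xi(\tau)\|_\infty<\eps(\tau)$ in both runs, a contradiction.
\end{proof}

At later times it is enough to control errors on average. Define
\[
\cE=\sum_i|\Lambda^X_{X_i}-\lambda_{X_i}|+\sum_i|\Lambda^Y_{Y_i}-\lambda_{Y_i}|,\qquad
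\cT=\sum_i(G^X_{X_i}-G^X_{X_i-1})+\sum_i(G^Y_{Y_i}-G^Y_{Y_i-1}).
\]

\begin{lemma}\label{average}
We have $\E(\cE+\cT)\le C\sqrt n$ for $\sqrt n\le t\le n$, and
\[
\int_{n^{1/3}}^\infty\Et\cE\,\frac{dt}t=o(\sqrt n).
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{l1}
\E\|\xi\|_1\le Cn^{-1/2}t^{1-c}\qquad\text{for }\sqrt n\le t\le n^{1+c}.
\end{equation}
As is done for the stochastic Burgers equation \cite{DDT}, we subtract the linear part $V$ and use an energy estimate on the remainder. By Lemma~\ref{sperner},
\[
\E\|V(t)\|_2^2\le\frac Cn\int_{t_0}^t\E\sum_y\big(F(H_y)-F(H_{y-1})\big)\kappa_y(s,t)\,ds.
\]
The levels $y\le\sqrt s$ contribute at most $Cs^{-c}$ to the integrand, by Lemma~\ref{sorted}. For the others, $\kappa_y\le Cs^{1/4}\min\{s,t-s\}^{-1/2}$. So $\E\|V\|_2^2\le Ct^{1-c_1}/n$ for some $c_1\in(0,1)$.

Let $R=\xi-V$ and $\bar g_x=\sum_{k=0}^{d-1}H_x^kh_x^{d-1-k}$, so that $F(H_x)-F(h_x)=\bar g_x\xi_x$. Then $R_x'=f_{x-1}-f_x$, where $f_x=\bar g_xR_x+(\bar g_x-g_x)V_x$ and $f_{-1}=0$. Summing by parts,
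\begin{align*}
\frac d{dt}\|R\|_2^2&=-\sum_x(\bar g_x-\bar g_{x-1})R_x^2-\sum_x\bar g_x(R_{x+1}-R_x)^2+2\sum_x(\bar g_x-g_x)V_x(R_{x+1}-R_x)\\
&\le\Theta\|V\|_2^2,\qquad\text{where }\Theta=\sup_x\frac{(\bar g_x-g_x)^2}{\bar g_x}\le d\sup_x\frac{(G_x-g_x)^2}{\max\{G_x,g_x\}}.
\end{align*}
Here we used that $\bar g_x$ is nondecreasing in $x$, lies between $G_x$ and $g_x$, and is at least $\max\{G_x,g_x\}/d$.

Fix $t\le n^2$. By Lemma~\ref{sorted}, outside an event of probability $n^{-20}$ we have $|X_{(j)}-\nu_jt|\le C\log n\sqrt{1+\nu_jt}$ for all $j$. For $j=nH_x$ we have $X_{(j)}\le x<X_{(j+1)}$ and $\nu_j\le G_x\le\nu_{j+1}$. (If $j=0$ or $j=n$, use $G_x=0$ or $G_x=d$ for the missing side.) Together with Lemma~\ref{profile}(c), this gives
\[
|G_x-g_x|\le C\log^2n\,\frac{\sqrt{1+\min\{x,t\}}}t+\frac Cn.
\]
When the first term is the larger, use the lower bound on $g_x$. Otherwise use $\max\{G_x,g_x\}\ge|G_x-g_x|$. We get $\Theta\le C(\log^4n)/t+C/n$. The exceptional event is negligible, because always $\Theta\le C$ and $\|V\|_1\le t+(\text{number of balls})/n$. Hence
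\[
\E\|\xi\|_2^2\le C(\log^4n+t/n)\,t^{1-c_1}/n\qquad(t\le n^2).
\]
Now \eqref{l1} follows from the Cauchy--Schwarz inequality on the levels $x\le2dt$. The higher levels contribute at most $Ce^{-ct}$, since all rates are at most $d$.

Next let $X(u)$ and $x(u)$ be the quantile functions of $H$ and $h$, so that $\int_0^1|X(u)-x(u)|\,du=\|\xi\|_1$. Both $F'(u)$ and $\lambda_{x(u)}$ lie in $[g_{x(u)-1},g_{x(u)}]$. So Lemma~\ref{profile}(b) gives
\[
\int_0^1|F'(u)-\lambda_{X(u)}|\,du\le C(1+\|\xi\|_1)/t.
\]
On any interval, the maximum absolute value of a polynomial of degree $d-1$ is at most $C$ times its mean absolute value. Apply this to $F'-\lambda_x$ on each $[H_{x-1},H_x]$. With \eqref{l1}, we obtain
\[
\E(\cE+\cT)\le Cn/t+C\sqrt n\,t^{-c}\qquad(\sqrt n\le t\le n^{1+c}).
\]
This proves the first claim, and bounds the integral over $[T_*,n^{1+c}]$. For $t\le T_*$ use $\Et\cE\le Cn\eps$. For $t\ge n^{1+c}$, the $X$-part of $\cE$ is at most $\sum_j|\nu_j-\lambda_{X_{(j)}}|$, so Lemmas~\ref{profile} and~\ref{sorted} give $\E\cE\le Cn\ell/\sqrt t$. Each range contributes $o(\sqrt n)$.
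\end{proof}

\section{Damage at individual levels}

We now return to the pair of runs. Informally, a bin with $\delta_i=k>0$ wins in $Y$ but not in $X$ at rate about $k/t$. Each such step raises $\delta_i$ and damages a new bin. This suggests $D'\approx2D/t$, and so $D\approx t^2$. The reasoning fails if damaged bins often meet each other. To rule that out, we must show that the damage is spread over many load levels.

The \emph{interval} of bin $i$ is $[x_i^-,x_i^+]$, where $x_i^-=\min\{X_i,Y_i\}$ and $x_i^+=\max\{X_i,Y_i\}$. Put
\[
w_x=\#\{i:x_i^-\le x<x_i^+\},\qquad \bar w_x=w_x+w_{x-1}.
\]
Then $D=\sum_xw_x$, and at most $\bar w_x$ damaged bins have $x$ in their interval. Define
\[
(Lw)_x=(g_x-2\lambda_x)w_x+(2\lambda_x-g_{x-1})w_{x-1}.
\]

\begin{lemma}\label{rates}
Let $t\le\sqrt n$ and $t<\tau$.
\begin{enumerate}
\item[(a)] The drift of $w_x$ is between $(Lw)_x-C\eps\bar w_x-C\bar w_x^2/n$ and $(Lw)_x+C\eps\bar w_x$.
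\item[(b)] Split steps with $\min\{X_a,Y_b\}=x$ occur at rate at most $C\bar w_x/t$.
\item[(c)] Split steps with two damaged winners occur at rate at most $C\|w\|_2^2/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A nonzero $\delta_i$ cannot reverse its sign in one step. An endpoint of its interval that is at level $x$ moves up at rate $\lambda_x+O(\eps)$. So the damaged bins contribute $-\lambda_x(w_x-w_{x-1})+O(\eps\bar w_x)$ to the drift.

An undamaged bin of load $x$ adds one to $w_x$ when it wins in exactly one run. Consider a list whose $X$-winner has $X$-load $x$. Call position $k$ a \emph{witness} if it holds a bin $i$ with $\delta_i>0$, it loses in $X$, and it would win in $X$ if the load in that position alone were raised to $Y_i$. An undamaged $X$-winner loses in $Y$ exactly when there is a witness. Summing over $k$, bin $i$ is a witness at rate
\[
G^X_x-G^X_{x-1}\ \text{ if }X_i<x<Y_i,\qquad
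G^X_x-\Lambda^X_x\ \text{ if }x=X_i,\qquad
\Lambda^X_x-G^X_{x-1}\ \text{ if }x=Y_i,
\]
and at rate zero otherwise. Add the same count with the runs exchanged. The total rate of witnesses is
\[
(g_x-\lambda_x)w_x+(\lambda_x-g_{x-1})w_{x-1}+O(\eps\bar w_x).
\]
This overcounts the new damage only on lists with two witnesses, or with a witness and a damaged winner. On such a list, two positions hold damaged bins whose intervals contain $x$. These lists arrive at rate at most $d^2\bar w_x^2/n$, which proves (a).

(b) Suppose $x=X_a\le Y_b$ and $b$ is damaged. Then $x$ is in the interval of $b$. Also $x$ is the largest $X$-load outside the position where $b$ wins. This happens at rate at most $\bar w_x(G^X_x-G^X_{x-1})\le C\bar w_x/t$. The case where $x=Y_b\le X_a$ and $a$ is damaged is symmetric. These cases cover everything. For instance, if $X_a\le Y_b$ and $b$ is undamaged, then $X_a=Y_b$, and $a$ is damaged by Lemma~\ref{convex}.

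(c) Since $X_a\ge X_b$ and $Y_b\ge Y_a$, the intervals of $a$ and $b$ meet. There are at most $\sum_x\bar w_x^2$ such damaged pairs, and each shares a list at rate at most $d^2/n$.
\end{proof}

\begin{lemma}\label{moments}
For $t\le\sqrt n$ and $0\le\theta\le1$,
\[
\Et w_x\le Cth_x,\qquad \Et D\le Ct^2,\qquad \Et\sum_xe^{\theta x}w_x\le Ct^Ce^{dt(e^\theta-1)},
\]
\[
\Et\|w\|_2^2\le Ct^3,\qquad \Et\sum_i|\delta_i|^{3/2}\le Ct^2.
\]
\end{lemma}
\begin{proof}
Let $U(s,t)$, with entries $U(y,s;x,t)\ge0$, be the propagator of the linear system $w'=Lw+C\eps\bar w$. In this system, mass at $x$ grows at rate $2(\lambda_{x+1}-\lambda_x)+2C\eps=O(1/t)$, and moves to $x+1$ at rate
\[
\gamma_x=2\lambda_{x+1}-g_x+C\eps.
\]
We have $g_x\le\gamma_x\le d+O(1/t)$. By \eqref{trap}, $\gamma_x-\gamma_{x-1}\ge g_x+g_{x-1}-2\lambda_x\ge0$. We establish three bounds on $U$. In the first two, the $\eps$ terms cost only a constant factor, because $\int\eps=o(1)$.

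First, $Lh=(d-2)\rho$. So $(th)'-L(th)=h-(d-1)t\rho\ge0$ by Lemma~\ref{profile}(a), and
\begin{equation}\label{row}
U(s,t)h(s)\le C(t/s)h(t).
\end{equation}

Second, define weights by $\omega_0=1$ and $\omega_{x+1}=(1-z_x)\omega_x$. Then
\[
\frac{(L^{\mathsf T}\omega)_x}{\omega_x}=2(\lambda_{x+1}-\lambda_x)-z_x(2\lambda_{x+1}-g_x)
=z_x(g_x-2\lambda_x)+2(1-z_x)(\lambda_{x+1}-\lambda_x).
\]
Take $z_x=K/(x+1)^2$, for a large constant $K$, whenever this is less than $1/2$. By Lemma~\ref{profile}(b,c), the first expression is then at most $2/t+C/t^2$. For the finitely many other $x$, take $z_x$ to be a constant slightly below 1. The second expression is then at most $2/t$. The weights are bounded away from zero, so
\begin{equation}\label{col}
\sum_xU(y,s;x,t)\le C(t/s)^2.
\end{equation}

Third, let $s'=\min\{t,2s\}$. Mass grows by a bounded factor on $[s,s']$, so Lemma~\ref{sperner} gives $U(y,s;z,s')\le C\kappa_y(s,t)$. This entry vanishes unless $z\ge y$, and then $h_z(s')\ge h_y(s)/2$. Applying \eqref{row} on $[s',t]$,
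\begin{equation}\label{entry}
U(y,s;x,t)\le C(t/s)\,\kappa_y(s,t)/h_y(s).
\end{equation}

Let $\widetilde M$ be the martingale part of $w$. By Lemma~\ref{rates}(a), in each coordinate,
\[
w(t)\mathbf 1_{\{t<\tau\}}\le U(t\wedge\tau,t)\,w(t\wedge\tau)\le U(t_0,t)w(t_0)+\int_{t_0}^{t\wedge\tau}U(s,t)\,d\widetilde M(s).
\]
Here $w(t_0)=(2,0,0,\dots)$. Taking expectations, the first two claims follow from \eqref{row} and \eqref{col}. The third follows from the bounds on $\gamma$ and on the growth rate.

For the fourth, the deterministic term has squared $\ell^2$ norm at most $Ct\cdot t^2$. A step changes $w$ by at most 2 in $\ell^1$. It changes $w_y$ only if the list contains a damaged bin whose interval contains $y$, which happens at rate at most $d\bar w_y$. By \eqref{col} and \eqref{entry}, the stochastic integral has expected squared norm at most
\[
C\int_{t_0}^t(t/s)^3\sum_y\frac{\Et\bar w_y(s)}{h_y(s)}\,\kappa_y(s,t)\,ds.
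\]
Fix a large constant $C_1$. The levels $y>C_1s$ contribute $O(1)$ to the sum, by the third claim with $\theta=1$ and the bound $h_y\ge c$. For the other levels the ratio is at most $Cs$, and $\kappa_y^2\le Cs/((y+1)\min\{s,t-s\})$. They contribute at most $Cs^2\min\{s,t-s\}^{-1/2}$. The integral is therefore $O(t^3)$.

Finally, by Lemma~\ref{profile}(b), a nonzero $|\delta_i|$ has drift at most
\[
\big((1+C/t)|\delta_i|+C\log(1+|\delta_i|)\big)/t.
\]
On the integers, $|z|^{3/2}$ differs from its linear approximation by $O(1)$ in one step. Split steps occur at rate at most $CD/t$, by Lemma~\ref{rates}(b). So $\sum_i|\delta_i|^{3/2}$ has drift at most
$\big(\frac3{2t}+\frac C{t^2}\big)\sum_i|\delta_i|^{3/2}+CD/t$, and Gronwall's inequality gives the last claim.
\end{proof}

\section{The favored bin}

We can now show that Redlich's paradox is unlikely ever to happen to the bin holding the first ball. The same argument supplies the initial damage for the lower bound in the next section.

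\begin{theorem}\label{favored}
With probability $1-o(1)$, we have $Y_1[m]>X_1[m]$ for every $m\ge0$.

Moreover, for every $\eta>0$ there is $\beta<d$ such that for every sufficiently large $T$, and all $n$ large in terms of $T$, with probability at least $1-\eta$,
\[
Y_1(T)\le\beta T\qquad\text{and}\qquad\delta_1(t)\ge\tfrac12T^{-1/3}\,t\quad\text{for all }t\ge T.
\]
\end{theorem}
\begin{proof}
We show that by time $T$ the advantage of bin 1 has outgrown all the randomness still to come. Call bin $i$ \emph{settled at $T$} in $Y$ if $Y_i(t)/t$ is within $T^{-2/5}$ of its limit for all $t\ge T$.

First let $I$ be a uniformly random bin. The drift of $Y_I/t$ is $(\Lambda^Y_{Y_I}-Y_I/t)/t$, which has mean absolute value at most $Ct^{-3/2}$ by Lemma~\ref{sorted}. Its variance rate is at most $d/t^2$. By Doob's inequality,
\[
\E\sup_{t\ge T}|Y_I(t)/t-Y_I(T)/T|\le CT^{-1/2}.
\]
So $I$ fails to be settled at $T$ with probability at most $CT^{-1/10}$. Its final rank is uniform, so its limit exceeds $d-z$ with probability at most $Cz+1/n$.

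We transfer these facts to bin 1. For a large constant $k$, its load at time 2 is at most $k$ with probability as close to 1 as we like. By Lemma~\ref{sup}, with high probability each of the loads $0,\dots,k$ is held by at least $c_kn$ bins at that time. Bins with equal loads have identically distributed futures. So, outside these exceptions, any event for the path after time 2 is at most $1/c_k$ times as likely for bin 1 as for $I$. The same applies in $X$.

Hence there are $\beta<d$ and $T_0$ such that, for $T\ge T_0$ and large $n$, the following holds with probability at least $1-\eta/2$: we have $Y_1(t)\le\beta t$ for all $t\ge T_0$, and bin 1 is settled at $T$ in both runs.

By Lemma~\ref{convex}, a positive $\delta_1$ can decrease only when bin 1 shares a list with another damaged bin. By Lemmas~\ref{sup} and~\ref{moments}, this happens before $T$ with probability $O(T^3/n)+o(1)$. Take $T_0$ large. For $t\in[T_0,T]$, as long as $\delta_1\ge1$, $Y_1\le\beta t$ and $t<\tau$, Lemma~\ref{profile}(d) shows that $\delta_1$ increases at rate at least
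\[
\Lambda^Y_{Y_1}-\Lambda^X_{X_1}\ge\delta_1(1/t-C_\beta t^{-4/3})-C\eps\ge\frac{3\delta_1}{4t}.
\]
So until one of these conditions fails or such a list arrives, $\delta_1$ dominates a Yule process with one individual at time $T_0$ and birth rate $3/(4t)$. At time $T$ this process is geometric with mean $(T/T_0)^{3/4}$. It exceeds $T^{2/3}$ with probability tending to 1 as $T\to\infty$.

Thus, with probability at least $1-\eta$, we have $\delta_1\ge1$ up to time $T$, and for all $t\ge T$,
\[
\delta_1(t)/t\ge T^{-1/3}-4T^{-2/5}\ge\tfrac12T^{-1/3}.
\]
Since $\eta$ is arbitrary, both claims follow.
\end{proof}

\section{Damage to the whole allocation}

Our main theorem gives the order of the damage for every number of balls. In it, $B$ is the order of the number of damaged bins, and $\mu$ is the order of the damage to each.

\begin{theorem}\label{total}
Fix $d\ge2$. For every $\eta>0$ there is $K$ such that the following holds for all large $n$ and every $m\ge n$. Let
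\[
B=\min\{(m/n)^2,n\},\qquad \mu=\max\{1,m/n^{3/2}\}.
\]
With probability at least $1-\eta$, we have $B\mu/K\le D[m]\le KB\mu$, and at least $B/K$ bins have $|\delta_i[m]|\ge\mu/K$.
\end{theorem}
\begin{proof}
In continuous time put $B=\min\{t^2,n\}$ and $\mu=\max\{1,t/\sqrt n\}$. We will prove that, uniformly in $t\ge t_0$ and $K\ge1$,
\begin{equation}\label{upper}
\Et D\le CB\mu,\qquad \Et\sum_i(|\delta_i|-K\mu)_+\le\big(CK^{-1/2}+o(1)\big)B\mu,
\end{equation}
and that for large $n$,
\begin{equation}\label{lower}
\Pr\big(D\ge c_\eta B\mu\text{ for all }t\ge t_0\big)\ge1-\eta.
\end{equation}

These imply the theorem. With high probability the $m$th step occurs between times $t_0+m/(2n)$ and $t_0+2m/n$. By Lemma~\ref{convex}, we may use \eqref{lower} at the earlier time and \eqref{upper} at the later one. This gives the bounds on $D[m]$. It also gives, with probability as close to 1 as we like, $\sum_i\min\{|\delta_i|,K\mu\}\ge c'B\mu$ for suitable constants $c'$ and $K$. If $m\le n^{3/2}$, it follows that at least $c'B/K$ bins are damaged. If $m\ge n^{3/2}$, then $B=n$, and at least $c'n/(2K)$ bins have $|\delta_i|\ge c'\mu/2$.

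\medskip\noindent\emph{The upper bounds.}
For $t\le\sqrt n$, \eqref{upper} follows from Lemma~\ref{moments}, since $(z-K)_+\le K^{-1/2}z^{3/2}$. For later times we first bound the rate $S$ of split steps.

Let $P_i=H^X_{X_i}$ and $Q_i=H^Y_{Y_i}$. In a split step with $P_a\le Q_b$, the largest value of $P$ outside the position where $b$ wins is $P_a$, and it lies in $[P_b,Q_b]$. A uniformly random bin has $P\le v$ with probability at most $v$, and has $P<P_b$ with probability $H^X_{X_b-1}$. So for each $b$ these steps occur at rate at most $(G^Y_{Y_b}-G^X_{X_b-1})_+$. The case $P_a>Q_b$ is symmetric. Using $G_{x-1}\le\Lambda_x\le G_x$ and Lemma~\ref{profile}(b), we get
\begin{equation}\label{split}
S\le\min\{n,\ C(D/t+\cE+\cT)\}.
\end{equation}

Now let
\[
\psi(z)=\sqrt{z^2+K^2/n}-K/\sqrt n,\qquad \Psi_K=\sum_i\psi(\delta_i/t).
\]
For $t\ge\sqrt n$ we have $\sum_i(|\delta_i|-K\mu)_+\le t\Psi_K$ and $D/t\le\Psi_1+\sqrt n$. At $t=\sqrt n$ we have $\psi(\delta_i/t)\le(Kn)^{-1/2}|\delta_i|^{3/2}$, so $\Et\Psi_K\le C\sqrt{n/K}$.

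The derivative $\psi'(z)$ has the sign of $z$ and size at most 1, and $\psi''\le\sqrt n/K$. So the drift of $\Psi_K$ is at most
\[
\frac1t\sum_i\Big(\lambda_{x_i^+}-\lambda_{x_i^-}-\frac{|\delta_i|}t\Big)_++\frac{\cE}t+\frac{\sqrt n\,S}{Kt^2}.
\]
By Lemma~\ref{profile}(b), the $i$th summand is at most $C|\delta_i|t^{-3/2}+C(\ell/t)\mathbf 1_{\{x_i^-\le\sqrt t\}}$. By Lemmas~\ref{sorted} and~\ref{average}, the indicator terms and $\cE/t$ contribute $o(\sqrt n)$ in expectation over $[\sqrt n,\tau)$. By \eqref{split} and Lemma~\ref{average}, $\Et S\le C(\Et\Psi_1+\sqrt n)$ for $t\le n$. For $t>n$ we use $S\le n$. Altogether,
\[
\Et\Psi_K(t)\le C\sqrt{n/K}+o(\sqrt n)+C\int_{\sqrt n}^t\Big(s^{-3/2}+\frac{\sqrt n}{Ks^2}\Big)\big(\Et\Psi_1(s)+\sqrt n\big)\,ds.
\]
Gronwall's inequality with $K=1$ gives $\Et\Psi_1\le C\sqrt n$. Substituting this back proves \eqref{upper}.

\medskip\noindent\emph{The lower bound.}
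We count only the damage that stays away from the fullest bins. Take $\beta$ from Theorem~\ref{favored}, fix $\beta'\in(\beta,d)$, and let $T$ be large. For $t\ge T$ put
\[
\varphi_x=(\beta'-t^{-1/4}-x/t)_+,\qquad \Phi=\sum_x\varphi_xw_x\le dD.
\]
Note that $0\le\varphi_x-\varphi_{x+1}\le1/t$. Wherever $\varphi_x>0$, Lemma~\ref{profile} gives
\[
\partial_t\varphi_x=\tfrac14t^{-5/4}+\frac x{t^2}\ge\frac{2\lambda_{x+1}-g_x}t\ge\frac{\lambda_{x+1}}t,
\qquad \lambda_{x+1}-\lambda_x\ge q(t):=\frac1t-C_{\beta'}t^{-4/3}.
\]
It follows that for all $x$ and almost all $t$,
\[
\partial_t\varphi_x+(L^{\mathsf T}\varphi)_x\ge2q\varphi_x,\qquad
\partial_t\varphi_x+\lambda_{x+1}\varphi_{x+1}-\lambda_x\varphi_x\ge q\varphi_x.
\]
Combine the first inequality with Lemma~\ref{rates}(a). Sum the second over $x_i^-\le x<x_i^+$ for each damaged bin, discarding the gain from newly damaged bins. We obtain two bounds:
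\begin{align}
\text{drift of }\Phi&\ge2q\Phi-C\eps D-C\|w\|_2^2/n&&(t\le\sqrt n,\ t<\tau),\label{fast}\\
\text{drift of }\Phi&\ge q\Phi-d\,\cE&&(\text{all }t\ge T).\label{slow}
\end{align}

Next we bound the variance rate of $\Phi$. If bin $i$ wins in both runs, the squared jump is at most
\[
\varphi_{x_i^-}^2-\varphi_{x_i^+}^2\le\frac2t\sum_{x_i^-\le x<x_i^+}\varphi_x.
\]
Such steps contribute at most $2d\Phi/t$. A split step changes $\Phi$ by at most $2\varphi_x$, where $x=\min\{X_a,Y_b\}$. So the variance rate is always at most $C(D/t+S)$. In the range of \eqref{fast} it is at most $C\Phi/t$, by Lemma~\ref{rates}(b).

Let $\Gamma(t)=T\exp\int_T^tq$, which lies in $[t/2,t]$ when $T$ is large. For $t\le\sqrt n$ put
\[
Z=\Phi/\Gamma^2,\qquad A(t)=C\int_T^{t}\mathbf 1_{\{s<\tau\}}\big(\eps D+\|w\|_2^2/n\big)\frac{ds}{s^2},
\]
with $C$ large enough that $Z+A$ has nonnegative drift before $\tau$, by \eqref{fast}. Let $\theta=T^{3/2}$. The jumps of $\theta Z$ are bounded, and $Z$ has variance rate at most $CZ/t^3$. So the drift of $e^{-\theta(Z+A)}$ is at most $C\theta^2Ze^{-\theta Z}/t^3\le C\theta/t^3$. Hence
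\[
e^{-\theta(Z+A)}+C\theta/t^2,
\]
stopped at $\tau\wedge\sqrt n$, is a nonnegative supermartingale.

By Theorem~\ref{favored}, with probability at least $1-\eta$ bin 1 alone gives $\Phi(T)\ge c_\eta T^{2/3}$, and so $\theta Z(T)\ge c_\eta T^{1/6}$. On this event the initial value of the supermartingale tends to zero as $T\to\infty$. By the maximal inequality and Lemma~\ref{sup}, we can fix $T$ so that $Z+A\ge2/\theta$ throughout $[T,\sqrt n]$ with probability at least $1-2\eta-o(1)$.

Let $t_1=\zeta\sqrt n$, where $\zeta<1$. Lemma~\ref{moments} gives $\E A(t_1)\le C\zeta^2+o(1)$. Fix $\zeta$ so small that $A(t_1)\le1/\theta$ with probability at least $1-\eta$. Then with probability at least $1-3\eta-o(1)$,
\[
\Phi(t)\ge\Gamma(t)^2/\theta\qquad\text{for }T\le t\le t_1.
\]

After $t_1$ we follow $\Phi/\Gamma$, which on this event starts from at least $\zeta\sqrt n/(2\theta)$. By \eqref{slow}, its drift is at least $-2d\,\cE/t$. By Lemma~\ref{average}, the expected total loss before $\tau$ is $o(\sqrt n)$. Its martingale part, stopped at $\tau$, has variance at most
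\[
C\int_{t_1}^\infty\Et(D/t+S)\,\frac{dt}{t^2}\le C_\zeta,
\]
by Lemma~\ref{rates}(b) and the upper bounds already proved. So, except with further probability $o(1)$, we have $\Phi/\Gamma\ge\zeta\sqrt n/(4\theta)$ for all $t\ge t_1$. For $t\le T$ we simply use $D\ge2$. Since $B\mu=\min\{t^2,t\sqrt n\}$, this proves \eqref{lower} after renaming $\eta$.
\end{proof}

The estimates in this proof are uniform in time, so they also describe the final ranking.

\begin{corollary}\label{ranks}
Fix $d\ge2$. For every $\eta>0$ there is $K$ such that, for large $n$, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] At least $n/K$ bins have $\sqrt n/K\le|\pi_i^Y-\pi_i^X|\le K\sqrt n$.
\item[(b)] At most $\eta n$ bins have $|\pi_i^Y-\pi_i^X|>K\sqrt n$.
\item[(c)] The favored bin gains at least $n/K$ places.
\item[(d)] If $d=2$, then $n^{3/2}/K\le\sum_i|\pi_i^Y-\pi_i^X|\le Kn^{3/2}$.
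\end{enumerate}
\end{corollary}
\begin{proof}
Let $z_i=\lim\delta_i(t)/t=\nu_{\pi_i^Y}-\nu_{\pi_i^X}$. Divide \eqref{upper} and \eqref{lower} by $t$, let $t\to\infty$ using Fatou's lemma, and argue as at the start of the last proof. With probability at least $1-\eta/2$, for some constant $K'$, we get $\sum_i|z_i|\le K'\sqrt n$, and at least $n/K'$ bins have $|z_i|\ge1/(K'\sqrt n)$. Now use
\[
c(j/n)^{d-2}/n\le\nu_{j+1}-\nu_j\le C/n.
\]
The upper bound shows that these $n/K'$ bins move by at least $c\sqrt n/K'$ places. Let $\eta'=\min\{\eta,1/(2K')\}$, and discard the bins whose rank is at most $\eta'n/3$ in either run. The lower bound shows that the other bins move by $O(n^{3/2})$ places in total. So for large $K$, at most $\eta'n$ bins move by more than $K\sqrt n$ places. This proves (a) and (b). When $d=2$ nothing need be discarded, which gives (d). Finally, Theorem~\ref{favored} bounds $z_1$ below by a positive constant with probability at least $1-\eta/2$, which gives (c).
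\end{proof}

Well before $n^{3/2}$ balls we can say more. Join bins 1 and 2 by an edge, and join the two winners of each split step. Until two damaged bins are joined again, this graph is a tree in which bin $i$ has degree $|\delta_i|$. New leaves attach to bin $i$ at rate about $|\delta_i|/t$, as in a preferential attachment tree. Our last theorem shows that the damage has the limiting degree distribution of that tree (see \cite{BRST}).

\begin{theorem}\label{degree}
Fix $d\ge2$, and suppose $m/n\to\infty$ and $m=o(n^{3/2})$. For each fixed $k\ge1$, in probability,
\[
\frac{N[m]}{D[m]}\to\frac12,\qquad \frac{N_k[m]}{N[m]}\to\frac4{k(k+1)(k+2)}.
\]
If $m'$ is another such sequence, then $(D[m]/m^2)\big/(D[m']/m'^2)\to1$ in probability.
\end{theorem}
\begin{proof}
We work before $\tau\wedge\sqrt n$. All errors will be bounded by
\[
W=\sum_xw_x\Big|\lambda_{x+1}-\lambda_x-\frac1t\Big|+\eps D+\frac{\|w\|_2^2}n.
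\]
Consider the numbers $\lambda_{x+1}-\lambda_x-1/t$ for $x\le dt$. By Lemma~\ref{profile}, their positive parts sum to $O(\ell/t)$, and their sum telescopes to $O(\ell/\sqrt t)$. So their absolute values sum to $O(\ell/\sqrt t)$. At higher levels each is $O(1/t)$. Use $\Et w_x\le Ct$ for $x\le dt+t^{2/3}$, and the exponential bound of Lemma~\ref{moments} with $\theta=\min\{1,t^{-1/2}\}$ above that. We find
\begin{equation}\label{W}
\Et W\le C\big(t^{2/3}+\eps t^2+t^3/n\big).
\end{equation}

Every split step has a damaged winner. Call the step \emph{simple} if it has only one. By Lemma~\ref{convex}, a simple step raises that winner's $|\delta_i|$ by one and creates a new bin with $|\delta|=1$. The drift of a nonzero $|\delta_i|$ is $\lambda_{x_i^+}-\lambda_{x_i^-}+O(\eps)$. So by Lemma~\ref{rates}(c), simple steps with damaged winner $i$ occur at rate $|\delta_i|/t$, up to errors whose absolute values sum to $O(W)$. Up to $O(W)$, the drifts of $D$, $N$, $N_1$ and $N_k$ ($k\ge2$) are therefore
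\[
\frac{2D}t,\qquad\frac Dt,\qquad\frac{D-N_1}t,\qquad\frac{(k-1)N_{k-1}-kN_k}t.
\]
Each of these processes has variance rate at most $CD/t$, by Lemma~\ref{rates}(b).

Let $\Delta_k=N_k-2D/(k(k+1)(k+2))$. Then $t^k\Delta_k$ has drift $(k-1)t^{k-1}\Delta_{k-1}+O(t^kW)$, where the first term is absent for $k=1$. By \eqref{W} and induction on $k$,
\[
\Et|\Delta_k|\le C_k\big(t^{5/3}+\eps t^3+t^4/n\big).
\]
The same bound holds for $N-D/2$, whose drift is $O(W)$. It is $o(t^2)$ when $1\ll t\ll\sqrt n$. Similarly, $D/t^2$ has drift $O(W/t^2)$ and variance rate $O(D/t^5)$. So its change between any two such times tends to zero in probability.

With high probability the $m$th step occurs at time $(1+o(1))t$, where $t=m/n$. The expected number of split steps before $\tau$ in a window of length $o(t)$ around $t$ is $o(t^2)$. So the same conclusions hold at step $m$. Finally, $D[m]/t^2$ is bounded away from zero in probability by Theorem~\ref{total}, and we may divide by it.
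\end{proof}

\section{Conclusion}

For fixed $d$, the first ball of GREEDY has its effect on three scales. It lifts its own bin by order $n$ places in the final ranking. It moves a positive fraction of the other bins by order $\sqrt n$ places. And it takes order $n^{3/2}$ steps to reach those bins, although chains of option lists connect them to it after only order $n\log n$ steps.

Several questions remain open. Theorem~\ref{total} gives orders of magnitude, and it would be interesting to find the limiting distribution of the rank changes divided by $\sqrt n$. We have not determined how likely the first ball is to change which bin ends up fullest, or how quickly the probability of a paradox tends to zero. One could also move a later ball, and ask how late a single ball can be and still alter the final ranking.

\end{document}
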